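\documentclass[12pt]{amsart}
\usepackage[a4paper, top=2.5cm, bottom=2.5cm, left=2.2cm, right=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{A}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{{\partial\Omega}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\EE}{\mathbb{E}}

\title[Mean Field Games of Controls with Absorption]{Mean Field Games of Controls with Absorption: Universal Bounds \& Existence for Large Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study second-order mean field games of controls on a bounded domain with an absorbing boundary. The Hamiltonian may have critical growth in the distribution of controls, with arbitrarily large constants, and no monotonicity is required. We assume that the instantaneous fixed-point relation is well-posed, that the total running cost of the population is coercive, and that either the Hamiltonian is at most quadratic or the costs are non-negative. We prove that at every positive time all strong solutions satisfy bounds that are independent of the initial distribution. It follows that an equilibrium exists whenever the players enter an initially empty domain at a bounded rate. For a general initial distribution we prove existence under structural conditions imposed only near the initial time, and also after adding a sufficiently \emph{large} crowding cost. We show by examples that existence can fail without a further condition, and that the bounds fail for a reflecting boundary.
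\end{abstract}

\maketitle

\section{Introduction}

Mean field games, introduced in \cite{LL,HMC}, describe Nash equilibria among many small players by means of a backward Hamilton-Jacobi (HJ) equation for the value function $u$ and a forward Fokker-Planck (FP) equation for the density $m$ of players. In a mean field game of controls (MFGC) the running cost depends on the joint distribution $\mu$ of states and controls \cite{GPV,CL}. This creates a feedback loop. Fast motion of the crowd raises costs, higher costs steepen $u$, and a steeper $u$ makes the crowd move faster. If the Hamiltonian $H$ grows like $|p|^q$, the loop is critical when the cost grows like the moment of order $q'=q/(q-1)$ of the controls. Quadratic costs that involve the average velocity of the crowd are of this type.

General existence results at critical growth control the loop in one of two ways. Either the Lagrangian is monotone \cite{KobM}, or the constants that multiply the critical terms are small \cite{KobC}. On the torus, \cite{KobC} also covers short horizons and Hamiltonians for which $D_xH$ grows slowly. Graber and Rosengartner \cite{GR} developed the monotone and the small-coupling theories for Dirichlet and Neumann boundary conditions, with essentially the same hypotheses in both cases. The Dirichlet problem had earlier been solved for a compact set of controls in \cite{BS}. Among more recent works, \cite{JM} treats the master equation for monotone data, \cite{HS} treats separable costs with linear growth in the distribution of controls, and \cite{MPS} treats a variational game with free final time. In the whole space, existence can fail even for linear-quadratic games \cite[Section 7]{Lacker}.

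The purpose of this article is to show that an absorbing boundary controls the loop by itself, except at the initial instant. We allow the growth constants of $H$ to be arbitrary, and we allow new players to enter at a bounded rate. Apart from regularity and growth, we make three assumptions. The fixed-point relation for $\mu$ has a unique solution, of the natural size. The total running cost of the population is coercive, as is the case whenever $L\geq c|\alpha|^{q'}-C$. Finally, either $q\le2$ or the costs are non-negative. All three hold in both Dirichlet settings of \cite{GR}, and none of them limits how costly the motion of the crowd may be for an individual player.

Our main contributions are as follows. First, under these assumptions every strong solution satisfies
\[
\int_t^T\int|\alpha|^{q'}d\mu(s)\,ds\leq Ct^{1-q'},
\]
and $D_xu$ is bounded at positive times, uniformly in the initial distribution. If $L$ is bounded below, then no player's control exceeds $C/t$ (Theorems \ref{Thm: Energy} and \ref{Thm: Gradient}).

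Second, under the same assumptions a strong solution exists in each of the following cases (Theorem \ref{Thm: Existence}):
\begin{itemize}
\item the domain is initially empty or nearly so, whatever the bounded rate of entry;
\item on some short initial interval, $L$ satisfies the monotonicity or the smallness condition of \cite{GR} up to an additive cost $c(t,\mu)\ge0$ of critical growth and arbitrary size;
\item $L$ is bounded below and, on some short initial interval, $D_xH$ has subcritical growth.
\end{itemize}
By the first case, any population has an equilibrium if it enters during a time interval, however short, rather than all at once. We also prove that, for any Hamiltonian with natural growth and a well-posed fixed-point relation, existence holds after adding the running cost $\kappa(1+\int|\alpha|^{q'}d\mu)$ with $\kappa$ large, provided $q\le2$ or the terminal cost is non-negative (Theorem \ref{Thm: Large}). The coefficient $\kappa$ is one of those that the non-monotone theory of \cite{GR} requires to be small.

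Third, we describe the remaining obstruction. If $L$ is bounded below and there is no solution, then there is a singular solution in which a crowd of positive mass has infinite energy at $t=0$, with exactly the rate $t^{1-q'}$ (Theorem \ref{Thm: Alternative}). This happens for a smooth game on a disc (Theorem \ref{Thm: Nonexistence}). Hence the rates above are sharp, and a further condition is needed for general initial data. With a reflecting boundary, the bounds at positive times are false (Proposition \ref{Prop: Neumann}). We do not address uniqueness.

The proofs use the boundary in two ways. A player can always leave, so her value is controlled by the behavior of the crowd in the near future. On the other hand, the average value controls the energy of the crowd over the whole future. Comparing the two gives an inequality to which Widman's hole-filling device \cite{Widman,Giaq} applies, here in the time variable. Next, the barrier estimate for $D_xu$ on the boundary depends on the largest future speed of the crowd, which depends on $D_xu$ in turn. Since each player leaves only once, this circle can be closed by Gronwall's inequality with respect to the distribution of exit times. The barriers are classical \cite{LSU}, the Bernstein argument is a variant of those in \cite{KobC,KobM,GR}, and integrating it against $m$ follows the adjoint method of \cite{Evans}. The term ``universal bound'' comes from the theory of superlinear parabolic equations \cite{QS}.

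In the rest of this introduction we fix notation and state the system. Section \ref{Sec: Bounds} contains the assumptions and the a priori bounds, Section \ref{Sec: Existence} the existence results, and Section \ref{Sec: Examples} the two counterexamples.

\subsection{Notation and Preliminaries}

Let $\Omega\subset\R^n$ be a bounded smooth domain, let $\nu,T>0$, and set $Q=[0,T]\times\Ob$ and $\Sigma=[0,T]\times\B$. We write $\M(A)$ for the non-negative Borel measures on $A$ of mass at most $1$, with the topology of weak convergence, and $|\mu|$ for the mass of $\mu$. The measures in $\M(\Ob\times\R^n)$ supported in $\{|\alpha|\le R\}$ form a compact metrizable space $\M_{\infty,R}$. All joint distributions below belong to one of these spaces. For a fixed $q\in(1,\infty)$ we put
\[
\Lambda(\mu)=\Big(\int|\alpha|^{q'}d\mu(x,\alpha)\Big)^{1/q'}.
\]
The space $C^{0,1}(Q)$ consists of the functions that are continuous on $Q$ together with their spatial gradient, and $W^{1,2}_r$ is the usual parabolic Sobolev space.

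We use three standard facts.
\begin{itemize}
\item The Dirichlet problem for the heat equation with a bounded drift, a bounded source and $C^2$ data vanishing on $\B$ has a unique solution, which is bounded in $W^{1,2}_r(Q)$ for every $r<\infty$. For $r>n+2$ this space embeds compactly in $C^{0,1}(Q)$. See \cite[Theorem IV.9.1 and Lemma II.3.3]{LSU}.
\item For the same operators, the maximum principle holds in $C^0(Q)\cap W^{1,2}_{n+1,\mathrm{loc}}$ \cite[Chapter VII]{Lieb}. By linearization, it gives comparison for the HJ equation between functions with bounded gradients.
\item (Leray-Schauder.) Let $X$ be a Banach space and let $\Gamma:X\times[0,1]\to X$ be continuous and compact, with $\Gamma(\cdot,0)$ constant. If the fixed points of the maps $\Gamma(\cdot,\lambda)$ form a bounded set, then $\Gamma(\cdot,1)$ has a fixed point.
\end{itemize}

Unless we say otherwise, $C$ depends only on $n,q,\nu,T,\Omega$, the constant $C_0$ of Section \ref{Sec: Assumptions}, and an upper bound for the rate of entry. It never depends on $m_0$.

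\subsection{The System of PDE}

Given a rate of entry $j\geq0$, we consider
\begin{equation}\label{Eq: MFGC}
\begin{cases}
-u_t-\nu\Delta u+H(t,x,D_xu,\mu)=0, &(t,x)\in Q\\
m_t-\nu\Delta m-\nabla\cdot(mD_pH(t,x,D_xu,\mu))=j, &(t,x)\in Q\\
\mu=(I,-D_pH(t,\cdot,D_xu,\mu))\#m, &t\in[0,T]\\
u=m=0, &(t,x)\in\Sigma\\
u(T,x)=g(x,m(T)),\qquad m(0,x)=m_0(x), &x\in\Omega.
\end{cases}
\end{equation}
Since $m$ is the first marginal of $\mu$, a nonlocal coupling $f(t,x,m)$ can be included in $H$. The case $j=0$ is then the Dirichlet problem of \cite{GR}.

\begin{definition}
A triple $(u,m,\mu)$ is a strong solution to \eqref{Eq: MFGC} if
\begin{enumerate}
\item $u\in W^{1,2}_r(Q)$ for all $r<\infty$, the HJ equation holds a.e., and the boundary and terminal conditions hold pointwise;
\item $m\in L^2(0,T;H^1_0(\Omega))$, $m_t\in L^2(0,T;H^{-1}(\Omega))$, $m(0)=m_0$, and the FP equation holds weakly;
\item $\mu\in C^0([0,T];\M_{\infty,R})$ for some $R$, and the third equation holds for every $t$.
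\end{enumerate}
\end{definition}

\section{Universal Bounds}\label{Sec: Bounds}

\subsection{Assumptions}\label{Sec: Assumptions}

The constant $C_0\geq1$ below is arbitrary. The Lagrangian is $L(t,x,\alpha,\mu)=\sup_p\{-p\cdot\alpha-H(t,x,p,\mu)\}$.

\begin{assumption}\label{A: reg}
$H$ is convex in $p$ and differentiable in $(x,p)$. For every $R$, the functions $H$, $D_xH$ and $D_pH$ are continuous on $Q\times\R^n\times\M_{\infty,R}$.
\end{assumption}

\begin{assumption}\label{A: growth}
$|H|+|D_xH|\leq C_0(1+|p|^q+\Lambda(\mu)^{q'})$ and $H\geq C_0^{-1}|p|^q-C_0(1+\Lambda(\mu)^{q'})$.
\end{assumption}

\begin{assumption}\label{A: static}
For all $t\in[0,T]$, $p\in C^0(\Ob;\R^n)$ and $m\in\M(\Ob)$, the relation
\[
\mu=(I,-D_pH(t,\cdot,p(\cdot),\mu))\#m
\]
has a unique compactly supported solution $\mu=\mu[t,p,m]$, and $\Lambda(\mu)^{q'}\leq C_0(1+\int|p|^qdm)$.
\end{assumption}

\begin{assumption}\label{A: cost}
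Each $\mu=\mu[t,p,m]$ satisfies $\int L(t,x,\alpha,\mu)\,d\mu(x,\alpha)\geq C_0^{-1}\Lambda(\mu)^{q'}-C_0$.
\end{assumption}

\begin{assumption}\label{A: data}
The functions $m_0$ and $j$ are bounded and non-negative, with $\int_\Omega m_0+\int_Qj\leq1$. For each density $m\in L^2(\Omega)\cap\M(\Ob)$ we have $g(\cdot,m)|_\B=0$ and $\|g(\cdot,m)\|_{C^2(\Ob)}\le C_0$. The map $m\mapsto g(\cdot,m)$ is continuous from $L^2(\Omega)$ into $L^2(\Omega)$.
\end{assumption}

\begin{assumption}\label{A: q}
Either $q\leq2$, or $L\geq0$ and $g\geq0$.
\end{assumption}

The next assumption is used only where it is mentioned.

\begin{assumption}\label{A: below}
$L\geq-C_0$.
\end{assumption}

The bound on the total mass in A\ref{A: data} is a normalization, since $C_0$ is arbitrary. By convex duality, $\min_\alpha L=-H(t,x,0,\mu)$. Moreover, A\ref{A: reg}-\ref{A: growth} give constants $C_2\geq C_1\geq C_0$, depending only on $q$ and $C_0$, such that
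\begin{equation}\label{Eq: L}
C_1^{-1}|\alpha|^{q'}-C_1(1+\Lambda^{q'})\leq L\leq C_1(1+|\alpha|^{q'}+\Lambda^{q'})
\end{equation}
and, for $\alpha=-D_pH(t,x,p,\mu)$,
\begin{equation}\label{Eq: Hx}
|\alpha|\leq C_1(1+|p|^{q-1}+\Lambda),\qquad |p|^q+|D_xH|\leq C_2\big(L+C_2(1+\Lambda^{q'})\big).
\end{equation}
The first bound in \eqref{Eq: Hx} is the gradient estimate for the convex function $H$ on the ball of radius $1+|p|+\Lambda^{q'/q}$ about $p$. For the second, the inequality $|p||\alpha|\geq H(t,x,p,\mu)-H(t,x,0,\mu)$ gives $|p|^q\leq C(1+|\alpha|^{q'}+\Lambda^{q'})$, and we apply \eqref{Eq: L}.

\begin{remark}\label{Rmk: GR}
In the notation of \cite[Section 2.1]{GR}, the smallness condition imposed there is
\begin{equation}\label{Eq: small}
\lambda_1+C_0\lambda_2<(1-\lambda_0)^{q'}/C_0^{q'},
\end{equation}
where $\lambda_2$ measures the growth of $|H(t,x,0,\mu)|$ in $\mu$. In that setting A\ref{A: static} is proved in \cite[Section 2.2]{GR}. The bound obtained there implies A\ref{A: cost} as soon as $\lambda_1<(1-\lambda_0)^{q'}/C_0^{q'}$, whatever $\lambda_2$ may be. In the monotone setting, A\ref{A: static} is proved in \cite[Section 3.3]{GR}, and A\ref{A: cost} follows from monotonicity applied to $\mu$ and the zero measure. See \cite{LLLM} for further results on the fixed-point relation.
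\end{remark}

For an example, take the crowd model of \cite{AK,KobC} with a regularized denominator:
\[
L=\frac\theta2|\alpha-\lambda V|^2+\frac{1-\theta}2|\alpha|^2,\qquad V(x,\mu)=\frac{\int k(x,y)\alpha\,d\mu(y,\alpha)}{\varepsilon+\int k(x,y)\,d\mu(y,\alpha)}.
\]
Here $0\leq\theta<1$, $|\lambda|\leq1$, $\varepsilon>0$, and $k\geq0$ is any $C^1$ kernel. We have $q=2$, $L\geq\frac{1-\theta}2|\alpha|^2$ and $|V|+|D_xV|\le C\Lambda$. The fixed-point relation reads $V=K(-p+\theta\lambda V)$, where the averaging operator $K$ has norm at most $1$ on $C^0(\Ob;\R^n)$. It therefore has a unique solution, and $(1-\theta)\|V\|_\infty\leq\|Kp\|_\infty\leq \varepsilon^{-1}\|k\|_\infty\|p\|_{L^1(m)}$. Thus all our assumptions on $H$ and $L$ hold throughout this range of parameters.

\subsection{Estimates for $u$}

Given a flow $\mu\in C^0([0,T];\M_{\infty,R})$, we write $\Lambda(t)=\Lambda(\mu(t))$ and
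\[
E(t)=1+\int_t^T(1+\Lambda(s)^{q'})\,ds,\qquad c(t,\mu)=\max_{x}\big(-H(t,x,0,\mu)\big)_+ .
\]
Note that $c\le C_0(1+\Lambda^{q'})$. If $u$ solves the HJ equation, we set
\[
\alpha=-D_pH(t,x,D_xu,\mu),\qquad \cL=-\partial_t-\nu\Delta-\alpha\cdot D_x,
\]
so that $\cL u=L(t,x,\alpha,\mu)$. Comparison with functions of time alone gives, for $s\le t$,
\begin{equation}\label{Eq: sup u}
|u(t,x)|\leq C_0E(t),\qquad u(s,x)\leq\max u(t)_++\int_s^tc(\tau,\mu(\tau))\,d\tau .
\end{equation}
In the same way, $u\geq-C_0(1+T)$ under A\ref{A: below}, and $u\geq0$ if $L\ge0$ and $g\geq0$.

For a strong solution and any $\zeta\in W^{1,2}_2$ vanishing on $\Sigma$, the FP equation gives
\begin{equation}\label{Eq: duality}
\int_\Omega\zeta(s)m(s)+\int_s^t\!\!\int_\Omega\zeta j=\int_\Omega\zeta(t)m(t)+\int_s^t\!\!\int_\Omega m\,\cL\zeta .
\end{equation}

The next lemma estimates the cost of running to the boundary at a constant velocity.

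\begin{lemma}\label{Lem: Run}
Assume A\ref{A: reg}-\ref{A: growth}. For each $\varepsilon>0$ there is $K=K(\varepsilon,\nu,T,\Omega)$ such that, for every strong solution and all $0\le s<t\le T$,
\[
\max u(s)\leq\varepsilon\max u(t)_++\int_s^t\max_xL(\tau,x,a,\mu(\tau))_+\,d\tau,\qquad a=\frac{K}{t-s}e_1 .
\]
\end{lemma}

\begin{proof}
After a translation, $\Omega\subset\{0<x_1<D\}$. By the definition of $L$,
\[
-u_\tau-\nu\Delta u-a\cdot D_xu\leq L(\tau,x,a,\mu(\tau)).
\]
The positive function
\[
\psi(\tau,x)=\exp\Big(1-\frac{x_1}D-\Big(\frac{|a|}D-\frac\nu{D^2}\Big)(t-\tau)\Big)
\]
solves $-\psi_\tau-\nu\Delta\psi-a\cdot D_x\psi=0$, and $\psi(t,\cdot)\geq1$. The maximum principle gives
\[
u(s,x)\leq\psi(s,x)\max u(t)_++\int_s^t\max_yL(\tau,y,a,\mu(\tau))_+\,d\tau .
\]
Finally, $\psi(s,\cdot)\leq\exp(1+\nu T/D^2-K/D)\leq\varepsilon$ for $K$ large.
\end{proof}

\begin{theorem}\label{Thm: Energy}
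Assume A\ref{A: reg}-\ref{A: data}. Then every strong solution to \eqref{Eq: MFGC} satisfies
\[
\|u(t)\|_\infty+E(t)\leq Ct^{1-q'},\qquad 0<t\leq T .
\]
\end{theorem}

\begin{proof}
Let $G(t)=\int_t^TE$. Apply \eqref{Eq: duality} to $\zeta=u$ on $[s,T]$. By A\ref{A: cost} and \eqref{Eq: sup u},
\[
E(s)\leq C\big(1+\max u(s)_++G(s)\big).
\]
By Lemma \ref{Lem: Run}, \eqref{Eq: L} and \eqref{Eq: sup u}, for $t>s$ we have
\[
\max u(s)_+\leq\varepsilon C_0E(t)+C_1(E(s)-E(t))+C_1K^{q'}(t-s)^{1-q'}.
\]
We fix $\varepsilon$ small and use $E(t)\leq E(s)$ to get
\[
E(t)\leq C_3\big(E(s)-E(t)+G(s)+(t-s)^{1-q'}\big).
\]
Adding $C_3E(t)$ to both sides gives, with $\theta=C_3/(1+C_3)<1$,
\begin{equation}\label{Eq: hole}
E(t)\leq\theta E(s)+G(s)+(t-s)^{1-q'}.
\end{equation}

Set $\theta_1=(1+\theta)/2$, $k=1/(1-\theta_1)$ and $Z=E-kG$. We have $G(t)\geq G(s)-(t-s)E(s)$ and $k-1=\theta_1k$. Hence \eqref{Eq: hole} implies
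\[
Z(t)\leq\theta_1Z(s)+(t-s)^{1-q'}\qquad\text{whenever }k(t-s)\leq\theta_1-\theta .
\]
Choose $\lambda\in(0,1)$ with $k(1-\lambda)T\leq\theta_1-\theta$ and $\theta_1\lambda^{1-q'}<1$. Iterating with $s=\lambda t$ gives
\[
Z(t)\leq\theta_1^lZ(\lambda^lt)+((1-\lambda)t)^{1-q'}\sum_{i=0}^{l-1}(\theta_1\lambda^{1-q'})^i .
\]
Since $Z\leq E(0)<\infty$, letting $l\to\infty$ gives $Z(t)\le Ct^{1-q'}$. Thus $E(\tau)\leq Ct^{1-q'}+k\int_\tau^TE$ for all $\tau\in[t,T]$. Gronwall's inequality and \eqref{Eq: sup u} complete the proof.
\end{proof}

\subsection{Gradient Estimate}

We first treat the HJ equation for a given flow $\mu$, keeping track of the dependence on
\[
P(t)=\max_{t\leq s\leq T}(1+\Lambda(s)^{q'})^{1/q}.
\]
We write $w=(1+|D_xu|^2)^{1/2}$.

\begin{lemma}\label{Lem: HJ}
Assume A\ref{A: reg}, A\ref{A: growth}, A\ref{A: data} and A\ref{A: q}. Let $\mu\in C^0([0,T];\M_{\infty,R})$, and let $u\in\bigcap_rW^{1,2}_r(Q)$ solve the HJ equation with $u|_\Sigma=0$ and terminal value $g(\cdot,m)$ for some $m$. Suppose $u\geq-K$ on $[t_0,T]\times\Omega$. Then the following hold for $t\in[t_0,T]$, with $C_K$ depending also on $K$.
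\begin{enumerate}
\item[1)] $w(t,\cdot)\leq C_KP(t)$ on $\B$.
\item[2)] $\cL w\leq|D_xH|$ a.e. Moreover, there is $v\in C^0(Q)\cap\bigcap_rW^{1,2}_{r,\mathrm{loc}}$ with $\cL v\leq0$, $v(T)\leq0$ and $v\leq w\leq v+CE$.
\item[3)] $\|D_xu(t)\|_\infty\leq CE(t)+C_KP(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Fix $t$ and $x_0\in\B$, write $P=P(t)\geq1$, and work on $[t,T]\times\Omega$. Let $B_\rho(y)$ be an exterior ball at $x_0$, and set $\psi(x)=A_0(\rho^{-n}-|x-y|^{-n})$. For a suitable $A_0=A_0(\Omega)$ we have, on $\Ob$,
\[
\psi(x_0)=0,\qquad\psi\geq\operatorname{dist}(\cdot,\B),\qquad1\leq|D\psi|\leq C,\qquad\Delta\psi\leq0 .
\]
In particular $|g|\leq C_0\psi$. If $A\geq C_0$ and $A^q\geq C_0^2$, then $H(s,x,APD\psi,\mu(s))\geq0$ for $s\geq t$ by A\ref{A: growth}. Hence $u\leq AP\psi$. If $u\geq0$, this bounds the normal derivative at $x_0$, and the tangential derivatives vanish.

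Otherwise $q\leq2$, so $H\leq C_0(|p|^2+2P^2)$. With $\gamma=C_0/\nu$, the function $z=e^{-\gamma u}-1$ satisfies
\[
-z_t-\nu\Delta z\leq2\gamma C_0e^{\gamma K}P^2,\qquad z\leq e^{\gamma K},\qquad z(T)\leq C\psi,\qquad z|_\Sigma=0 .
\]
On $\Omega\cap\{P\psi<1\}$, the function $\bar z=A(2P\psi-P^2\psi^2)$ satisfies $-\nu\Delta\bar z\geq2\nu AP^2$ and $\bar z\geq A\psi$. It equals $A$ where $P\psi=1$. For $A$ large in terms of $K$, it follows that $-\gamma u\leq z\leq\bar z\leq2AP\psi$ on this set. This proves 1).

2) The function $H(t,x,D_xu,\mu(t))$ has a spatial gradient in every $L^r(Q)$. Hence $D_xu\in W^{1,2}_{r,\mathrm{loc}}$ for every $r$, and differentiating the equation gives $\cL(D_xu)=-D_xH$. Since $w$ is a convex, $1$-Lipschitz function of $D_xu$, we get $\cL w\leq|D_xH|$. Put $v=w-C_2u-C'E$. By \eqref{Eq: Hx}, $\cL v\leq0$ if $C'\geq C_2^2$. The other properties hold for $C'$ large, by \eqref{Eq: sup u} and A\ref{A: data}.

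3) Apply the maximum principle to $v$ and use 1).
\end{proof}

The constant in front of $P$ in 3) is not small, so this estimate and A\ref{A: static} do not bound $P$. We use instead that the boundary values of $v$ affect only the players who leave. For a strong solution, define
\[
M(t)=\int_\Omega m(t),\qquad N(t)=\int_0^t\!\!\int_\Omega j-M(t).
\]
These functions are continuous, and $N(t)-N(s)\leq1$ is the mass absorbed during $[s,t]$.

\begin{lemma}\label{Lem: Exit}
For a strong solution, $N$ is non-decreasing. Let $v\in C^0([s,t]\times\Ob)\cap\bigcap_rW^{1,2}_{r,\mathrm{loc}}$ satisfy $\cL v\leq0$. Suppose $v(\tau,\cdot)\leq k(\tau)$ on $\B$, where $k\geq0$ is continuous. Then
\[
\int_\Omega v(s)_+^q\,m(s)\leq\int_\Omega v(t)_+^q\,m(t)+\int_s^tk^q\,dN .
\]
\end{lemma}

\begin{proof}
Let $\zeta$ have the same regularity as $v$, with $\cL\zeta\leq0$ and $\zeta<a$ on $[s,t]\times\B$ for some constant $a$. Since $\zeta(t)-a$ is negative near $\B$, it is the $L^2$ limit of functions $\varphi_i\in C_c^\infty(\Omega)$ with $\varphi_i\geq\zeta(t)-a$. Let $\zeta_i$ solve $\cL\zeta_i=0$, with $\zeta_i|_\Sigma=0$ and $\zeta_i(t)=\varphi_i$. Then $\zeta-a\leq\zeta_i$. Applying \eqref{Eq: duality} to $\zeta_i$ and letting $i\to\infty$ gives
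\[
\int_\Omega\zeta(s)m(s)+\int_s^t\!\!\int_\Omega\zeta j\leq\int_\Omega\zeta(t)m(t)+a\,(N(t)-N(s)).
\]
By continuity in $a$, this remains true if only $\zeta\leq a$ on the boundary. The choice $\zeta=0$, $a=1$ shows that $N$ is non-decreasing.

Now take $\zeta=\phi(v)$, where $\phi\ge0$ is smooth, convex and non-decreasing, and drop the term containing $j$. Sum the resulting inequalities over a partition of $[s,t]$, and let the mesh tend to zero. Letting $\phi$ converge locally uniformly to $(\cdot)_+^q$ completes the proof.
\end{proof}

\begin{theorem}\label{Thm: Gradient}
Assume A\ref{A: reg}-\ref{A: q}, and let $(u,m,\mu)$ be a strong solution to \eqref{Eq: MFGC}. If $u\geq-K$ on $[t,T]\times\Omega$, then
\begin{equation}\label{Eq: linear}
P(t)+\|D_xu(t)\|_\infty\leq C_KE(t).
\end{equation}
Consequently, for each $t_0>0$, the functions $D_xu$ and $\alpha$ are bounded on $[t_0,T]\times\Omega$ by a constant that is independent of $m_0$ and of the solution. If A\ref{A: below} also holds, then
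\[
\|D_xu(t)\|_\infty\leq Ct^{1-q'},\qquad\|\alpha(t)\|_\infty\leq C/t,\qquad0<t\leq T .
\]
\end{theorem}

\begin{proof}
Let $v$ be as in Lemma \ref{Lem: HJ}. For $s\in[t,T]$, A\ref{A: static} and Lemma \ref{Lem: Exit} give
\[
1+\Lambda(s)^{q'}\leq CE(s)^q+C\int_\Omega v(s)_+^q\,m(s)\leq CE(t)^q+C_K\int_s^TP^q\,dN .
\]
The right-hand side is non-increasing in $s$, so it also bounds $P(s)^q$. The measure $dN$ has no atoms and has mass at most $1$. Gronwall's inequality therefore gives $P(t)^q\leq Ce^{C_K}E(t)^q$, and \eqref{Eq: linear} follows from part 3) of Lemma \ref{Lem: HJ}.

By \eqref{Eq: Hx} and $\Lambda\le P^{q-1}$, we also get $\|\alpha(t)\|_\infty\leq C_KE(t)^{q-1}$. In general we may take $K=C_0E(t)$, and under A\ref{A: below} we may take $K=C_0(1+T)$. The remaining claims follow from Theorem \ref{Thm: Energy}, since $(q-1)(q'-1)=1$.
\end{proof}

\section{Existence of Solutions}\label{Sec: Existence}

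\subsection{Estimates Near the Initial Time}

It remains to bound $E(0)$. One sufficient condition is that, for small times,
\begin{equation}\label{Eq: equal mass}
\int L(t,x,\alpha,\mu)\,d\mu-|\mu|\,c(t,\mu)\geq C_*^{-1}\Lambda(\mu)^{q'}-C_* .
\end{equation}
Because of the factor $|\mu|$, this inequality is preserved when a non-negative function of $(t,\mu)$ is added to $L$. By \eqref{Eq: L}, its left-hand side is at least $C_1^{-1}\Lambda^{q'}-2C_1|\mu|(1+\Lambda^{q'})$. Hence
\begin{equation}\label{Eq: small mass}
\text{\eqref{Eq: equal mass} holds with }C_*=2C_1\text{ whenever }|\mu|\leq2M_*,\qquad M_*\coloneqq1/(8C_1^2).
\end{equation}

\begin{proposition}\label{Prop: Initial}
Assume A\ref{A: reg}, A\ref{A: growth} and A\ref{A: data}. If a strong solution satisfies \eqref{Eq: equal mass} with $\mu=\mu(t)$ for all $t\in[s_0,t_0]$, then $E(s_0)\leq CE(t_0)$, where $C$ depends only on $C_0$, $C_*$ and $T$.
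\end{proposition}

\begin{proof}
Let $s_0\leq s<t\leq t_0$. Apply \eqref{Eq: duality} to $u$, and use \eqref{Eq: sup u} and Fubini's theorem. This gives
\[
\int_s^t\!\!\int L\,d\mu\,d\tau\leq2C_0E(t)+\int_s^tc(\tau,\mu(\tau))\Big(M(s)+\int_s^\tau\!\!\int_\Omega j\Big)d\tau .
\]
The last factor equals $M(\tau)+N(\tau)-N(s)$. Hence, by \eqref{Eq: equal mass},
\[
C_*^{-1}(E(s)-E(t))\leq CE(t)+C_0(N(t)-N(s))(E(s)-E(t)).
\]
Thus $E(s)\leq CE(t)$ whenever $N(t)-N(s)\leq1/(2C_0C_*)$. Since $N$ is continuous, $[s_0,t_0]$ can be split into at most $2C_0C_*+1$ such intervals.
\end{proof}

\subsection{The Continuation Argument}

\begin{proposition}\label{Prop: LS}
Assume A\ref{A: reg}-\ref{A: q}, and suppose \eqref{Eq: MFGC} has no strong solution. Then there are $\theta_k\in[0,1]$ and strong solutions with initial densities $\theta_km_0$, and with the same $H$, $g$ and $j$, such that $E_k(0)\to\infty$.
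\end{proposition}

\begin{proof}
\textit{The fixed-point relation:} By A\ref{A: static} and \eqref{Eq: Hx}, $\mu[t,p,m]\in\M_{\infty,R}$ with $R$ depending only on $\|p\|_\infty$. Suppose $(t_k,p_k,m_k)\to(t,p,m)$ in $[0,T]\times C^0(\Ob;\R^n)\times\M(\Ob)$. By A\ref{A: reg}, every limit point of $\mu[t_k,p_k,m_k]$ solves the limiting relation. By uniqueness, $\mu[\cdot]$ is continuous.

\textit{The HJ equation:} Fix $\mu\in C^0([0,T];\M_{\infty,R})$ and a terminal value $g(\cdot,m)$. The proofs of \eqref{Eq: sup u} and Lemma \ref{Lem: HJ} remain valid, with the same constants, when $(H,g)$ is replaced by $(\sigma H,\sigma g)$ with $\sigma\in[0,1]$. Indeed, the barriers are unchanged, and with $\sigma\alpha$ in place of $\alpha$ in $\cL$ we have $\cL u=\sigma L$ and $\cL w\leq\sigma|D_xH|$. The Leray-Schauder theorem in $C^{0,1}(Q)$ therefore gives a solution for $\sigma=1$. It is bounded in each $W^{1,2}_r(Q)$ in terms of $R$, and it is unique by comparison.

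\textit{The map $\Gamma$:} Let $X=C^{0,1}(Q)\times C^0([0,T];L^2(\Omega))$. For $\lambda\in[0,1]$, put $\sigma=\min\{2\lambda,1\}$ and $\theta=(2\lambda-1)_+$. Given $(\tilde u,\tilde m)\in X$, define
\[
\overline m(t)=\frac{\sigma|\tilde m(t)|}{\max\{1,\|\tilde m(t)\|_{L^1}\}},\qquad\mu(t)=\mu[t,D_x\tilde u(t),\overline m(t)].
\]
Let $u$ solve the HJ equation for this flow, with terminal value $g(\cdot,\overline m(T))$. Let $m$ solve the FP equation with drift $\alpha=-D_pH(t,x,D_xu,\mu)$, source $j$ and initial density $\theta m_0$. Set $\Gamma(\tilde u,\tilde m,\lambda)=(u,m)$. For $\lambda=0$ we have $\overline m=0$, so $\Gamma(\cdot,0)$ is constant.

\textit{Compactness and continuity:} On bounded subsets of $X$, $u$ is bounded in every $W^{1,2}_r(Q)$ and $m\alpha$ is bounded in $L^\infty(0,T;L^2)$. The Dirichlet heat semigroup satisfies
\[
\|(-\Delta)^\gamma e^{\nu t\Delta}\nabla\cdot F\|_{L^2}\leq C_\gamma t^{-1/2-\gamma}\|F\|_{L^2},\qquad\gamma\geq0 .
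\]
By Duhamel's formula, $m-\theta e^{\nu t\Delta}m_0$ is then bounded in $C^\gamma([0,T];H^\gamma(\Omega))$ for small $\gamma>0$. Hence $\Gamma$ is compact. If the arguments of $\Gamma$ converge, then $\mu$ converges uniformly in $t$, and every limit point of $(u,m)$ solves the limiting equations. Their solutions are unique, so $\Gamma$ is continuous.

\textit{Fixed points:} At a fixed point, $\overline m=\sigma m$. Since $\sigma\theta=\theta$, the triple $(u,\sigma m,\mu)$ is a strong solution with data $(\theta m_0,\sigma j)$. By \eqref{Eq: sup u} and \eqref{Eq: linear}, a bound on $E(0)$ bounds $u$, $D_xu$ and $\alpha$, and hence bounds $(u,m)$ in $X$.

For $\lambda\leq1/2$ the initial density vanishes, so $|\mu(t)|\leq M_*$ on an interval $[0,t_0]$ that depends only on $T$ and $|\Omega|\|j\|_\infty$. Then $E(0)\leq C$ by \eqref{Eq: small mass}, Proposition \ref{Prop: Initial} and Theorem \ref{Thm: Energy}. Since $\Gamma(\cdot,1)$ has no fixed point, the Leray-Schauder theorem shows that $E(0)$ is unbounded on the fixed points with $\lambda\geq1/2$. For these, $\sigma=1$.
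\end{proof}

\subsection{Singular Solutions}

\begin{definition}
A singular solution is a triple $(u,m,\mu)$, defined for $0<t\leq T$, such that
\begin{enumerate}
\item for each $s\in(0,T)$ it is a strong solution on $[s,T]$, with $m(s)$ bounded and $M(s)+\int_s^T\!\int_\Omega j\leq1$;
\item $t^{q'-1}E(t)$ is bounded above and below by positive constants on $(0,T]$.
\end{enumerate}
\end{definition}

Lemmas \ref{Lem: Run}, \ref{Lem: HJ} and \ref{Lem: Exit}, the estimate \eqref{Eq: linear} and Proposition \ref{Prop: Initial} apply to a singular solution on each $[s,T]$, with constants independent of $s$. In particular $N$ is bounded and monotone, so $M(0+)$ exists.

\begin{theorem}\label{Thm: Alternative}
Assume A\ref{A: reg}-\ref{A: below}. If \eqref{Eq: MFGC} has no strong solution, then there is a singular solution. Every singular solution satisfies
\[
M(0+)\geq2M_*,\qquad\int_t^T(1+\Lambda(s))\,ds\geq C^{-1}\log E(t),
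\]
and in particular $\int_0^T\Lambda=\infty$.
\end{theorem}

\begin{proof}
Let $(u_k,m_k,\mu_k)$ be given by Proposition \ref{Prop: LS}. By \eqref{Eq: linear} and A\ref{A: below}, $-E_k'\leq P_k^q\leq CE_k^q$. Together with Theorem \ref{Thm: Energy}, this gives
\begin{equation}\label{Eq: two sided}
C^{-1}t\leq E_k(t)^{1-q}\leq E_k(0)^{1-q}+Ct .
\end{equation}
Fix $s>0$. By Theorem \ref{Thm: Gradient}, on $[s/2,T]$ the drifts $\alpha_k$ are uniformly bounded and $u_k$ is bounded in every $W^{1,2}_r$. Since $m_k$ has mass at most $1$, it is uniformly bounded and uniformly H\"older continuous on $[s,T]\times\Ob$ (see \cite{Aronson} and \cite[Theorem III.10.1]{LSU}). It is also bounded in $L^2(s,T;H^1_0(\Omega))$. Along a diagonal subsequence, $u_k$, $D_xu_k$ and $m_k$ converge uniformly on each $[s,T]\times\Ob$. So does $\mu_k$ on $[s,T]$, by the continuity of $\mu[\cdot]$. By \eqref{Eq: two sided}, the limit is a singular solution.

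Now take any singular solution. If $M(0+)<2M_*$, then \eqref{Eq: small mass} and Proposition \ref{Prop: Initial} show that $E$ is bounded, which is false. Finally, $-E'\leq(1+\Lambda)P\leq C(1+\Lambda)E$ by \eqref{Eq: linear}. Integrating this gives the last estimate.
\end{proof}

Little mass leaves near $t=0$, so the boundary does not contribute to the rate of blow-up. The next lemma makes this precise.

\begin{lemma}\label{Lem: Rate}
Consider a singular solution, and let $C_0$ be the constant in A\ref{A: static}. Suppose there are constants $t_0,\gamma,A>0$ and a function $v\in C^0((0,t_0]\times\Ob)\cap\bigcap_rW^{1,2}_{r,\mathrm{loc}}$ such that
\[
\cL v\leq0,\qquad v\leq AE,\qquad w\leq v+\gamma E+A .
\]
Then $\liminf_{t\to0}t^{q'-1}E(t)\geq((q-1)C_0\gamma^q)^{1-q'}$.
\end{lemma}

\begin{proof}
By Lemma \ref{Lem: Exit},
\[
\int_\Omega v(t)_+^q\,m(t)\leq A^qE(t_0)^q+A^q\int_t^{t_0}E^q\,dN .
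\]
For $s\geq t$ we have $E(s)/E(t)\leq1$, and this ratio tends to $0$ as $t\to0$ for each fixed $s>0$. By dominated convergence, the right-hand side is $o(E(t)^q)$. Hence $\|D_xu(t)\|_{L^q(m(t))}\leq(\gamma+o(1))E(t)$. By A\ref{A: static},
\[
(E^{1-q})'=(q-1)E^{-q}(1+\Lambda^{q'})\leq(q-1)C_0\gamma^q+o(1).
\]
Since $E^{1-q}$ vanishes at $0$, integration gives the claim.
\end{proof}

\subsection{Existence}

\begin{theorem}\label{Thm: Existence}
Assume A\ref{A: reg}-\ref{A: q}. Then \eqref{Eq: MFGC} has a strong solution in each of the following cases.
\begin{enumerate}
\item[(a)] $\int_\Omega m_0\leq M_*$. In particular, this covers $m_0=0$ with any $j$ as in A\ref{A: data}.
\item[(b)] There are $t_0,C_*>0$ such that \eqref{Eq: equal mass} holds for every $\mu=\mu[t,p,m]$ with $t\leq t_0$.
\item[(c)] A\ref{A: below} holds, and there is $t_0>0$ such that for every $\eta>0$ there is $C_\eta$ with
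\[
|D_xH(t,x,p,\mu)|\leq\eta\big(|p|^q+\Lambda(\mu)^{q'}\big)+C_\eta\qquad\text{for }t\leq t_0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose there is no strong solution. In cases (a) and (b), the solutions of Proposition \ref{Prop: LS} satisfy \eqref{Eq: equal mass} on an interval $[0,t_0]$ independent of $k$. In case (a) this follows from \eqref{Eq: small mass}, because $|\mu_k(t)|\leq M_*+t|\Omega|\|j\|_\infty$. Proposition \ref{Prop: Initial} and Theorem \ref{Thm: Energy} then bound $E_k(0)$, a contradiction.

In case (c), take a singular solution. By Lemma \ref{Lem: HJ} and \eqref{Eq: Hx}, the function
\[
v=w-\eta C_2\big(u+(C_2+1)E\big)-C_\eta(T-t)
\]
satisfies $\cL v\leq0$ for $t\leq t_0$. By \eqref{Eq: sup u} and \eqref{Eq: linear}, Lemma \ref{Lem: Rate} applies with $\gamma=\eta C_2(C_0+C_2+1)$. Since $\eta$ is arbitrary, $t^{q'-1}E(t)\to\infty$ as $t\to0$. This contradicts the definition of a singular solution.
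\end{proof}

\begin{remark}
Both sets of hypotheses in \cite{GR} imply \eqref{Eq: equal mass}, even with $1$ in place of $|\mu|$. In the non-monotone case this follows from \eqref{Eq: small} as in Remark \ref{Rmk: GR}, because $c\leq\lambda_2\Lambda^{q'}+C_0$. In the monotone case one compares $\mu$ with $\delta_{(x,0)}$ and with the zero measure. Case (b) therefore covers these Lagrangians with any additional cost $c_1(t,\mu)\geq0$ compatible with A\ref{A: reg}-\ref{A: growth}. Under A\ref{A: below}, comparison with $|\mu|\delta_{(x,0)}$ shows that monotonicity between measures of equal mass already implies \eqref{Eq: equal mass}.
\end{remark}

Our last existence result requires no structural condition on the given Hamiltonian beyond A\ref{A: reg}-\ref{A: static}.

\begin{theorem}\label{Thm: Large}
Let $H_0$ satisfy A\ref{A: reg}-\ref{A: static}, assume A\ref{A: data}, and suppose that $q\leq2$ or $g\geq0$. There is $\kappa_*$, depending only on $q,C_0,\nu,T$ and $\Omega$, such that for every $\kappa>\kappa_*$ the system \eqref{Eq: MFGC} with
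\[
H=H_0-\kappa\big(1+\Lambda(\mu)^{q'}\big)
\]
has a strong solution.
\end{theorem}

\begin{proof}
In this proof $C_0,C_1,C_2$ are the constants of $H_0$, $C$ depends only on $q,C_0,\nu,T,\Omega$, and $o(1)$ refers to $s\to0$ with $\kappa$ fixed. We have $L=L_0+\kappa(1+\Lambda^{q'})$. For $\kappa\geq C_1$, \eqref{Eq: L} gives $L\geq C_1^{-1}|\alpha|^{q'}$. Thus $H$ satisfies A\ref{A: reg}-\ref{A: below} with constants depending on $\kappa$, while the constant in A\ref{A: static} is unchanged. Suppose there is no strong solution. Take a singular solution, and put
\[
S=\limsup_{s\to0}s^{q'-1}E(s)<\infty .
\]

\textit{Lower bound for $S$:} Comparison gives $u\leq(\kappa+C_0)E$. Hence $u_0=u-\kappa E$ satisfies $u_0\leq C_0E$ and $\cL u_0=L_0$. By \eqref{Eq: Hx} for $H_0$, the function $v=w-C_2(u_0+C_2E)$ satisfies $\cL v\leq0$. By \eqref{Eq: sup u} and \eqref{Eq: linear} for $H$, we have $v\leq AE$ for some $A$ depending on $\kappa$. Lemma \ref{Lem: Rate} applies with $\gamma=C_2(C_0+C_2)$, and so $S\geq1/C$.

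\textit{Upper bound for $\kappa$:} We have $\int_s^TE=o(E(s))$ and $L\geq(\kappa-C_1)(1+\Lambda^{q'})$. Therefore \eqref{Eq: duality} gives
\[
\int_\Omega u(s)m(s)\geq(\kappa-C_1)\int_s^T(1+\Lambda^{q'})M\,d\tau-o(E(s))=\big((\kappa-C_1)M(0+)-o(1)\big)E(s).
\]
Since $M(s)\to M(0+)>0$, it follows that $\max u(s)\geq(\kappa-C_1-o(1))E(s)$. On the other hand, Lemma \ref{Lem: Run} with $\varepsilon=1/2$ and $t=2s$ gives
\[
\max u(s)\leq(\kappa+C_1)\big(E(s)-\tfrac12E(2s)\big)+Cs^{1-q'}.
\]
The terms $\kappa E(s)$ cancel, leaving
\[
\tfrac\kappa2E(2s)\leq(2C_1+o(1))E(s)+Cs^{1-q'} .
\]
Thus $2^{-q'}\kappa S\leq2C_1S+C$. Since $S\geq1/C$, this bounds $\kappa$ by a constant with the stated dependence.
\end{proof}

\section{Examples of Blow-Up}\label{Sec: Examples}

In both examples $n=q=T=2$ and $j=0$. We identify $\R^2$ with $\mathbb C$, and we keep the notation $x\cdot y$ for the real inner product.

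\subsection{Non-Existence with Dirichlet Boundary Conditions}

Let $h:[0,\infty)\to[0,4]$ be smooth, with $h=0$ on $[0,1]$ and $h=4$ on $[2,\infty)$. Let $f_0\geq0$ be smooth and supported in $(1,2)$, with $\int f_0=6$. Define
\begin{gather*}
\Phi(y)=(1+i)h(|y|)\frac y{|y|},\qquad b(\mu)=\int\alpha\,d\mu,\\
F(t,\mu)=t^{-2}\Phi(tb(\mu))+f_0(t),\qquad f(t,\mu)=t^{-2}|\Phi(tb(\mu))|+f_0(t).
\end{gather*}
Since $\Phi(tb)=0$ when $t|b|\leq1$, the functions $F$ and $f$ are smooth in $(t,b)\in[0,2]\times\R^2$, and
\[
|F|\leq f\leq C\min\{1+|b|^2,t^{-2}\}.
\]
On $\Omega=B_R$ we take $g=0$ and
\begin{equation}\label{Eq: Example}
H(t,x,p,\mu)=\tfrac12|p|^2+F(t,\mu)\cdot x-Rf(t,\mu).
\end{equation}
Then $L\geq\frac12|\alpha|^2$, the fixed-point relation is explicit, and A\ref{A: reg}-\ref{A: below} hold. Going backward in time, the force accelerates the crowd. It also turns the crowd, which keeps it from reaching the boundary.

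\begin{theorem}\label{Thm: Nonexistence}
For every $\nu>0$ there is $R_0$ such that, if $R\geq R_0$ and $m_0$ is a bounded probability density supported in $B_1$, then \eqref{Eq: MFGC} with the data \eqref{Eq: Example} has no strong solution.
\end{theorem}

\begin{proof}
Suppose there is one. In this proof $C$ depends only on $\nu$, $h$ and $f_0$, and $R\geq8$. Write $b,F,f$ for the values along $\mu(t)$, and put
\[
a(t)=\int_t^2F,\qquad z(t)=\int_0^ta,\qquad\delta(t)=\int_0^t|b-a| .
\]
In the absence of a boundary, every player would use the control $a$. The function $a$ is bounded because $b$ is. Moreover $|a(t)|\leq C/t$ and $|a(1)|\geq6-2\sqrt2>3$.

\textit{The equation for $a$:} We claim that
\begin{equation}\label{Eq: ODE}
\delta(1)\geq1/C,\qquad|z(t)|\leq C(1+\delta(t))\quad\text{for }t\leq2 .
\end{equation}
Let $y=ta$ and $\rho=|y|\leq C$, and write $\phi(\rho)=\rho-h(\rho)$. Since $\Phi$ is Lipschitz, a.e.\ on $(0,1)$ we have
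\[
y'=\frac{y-\Phi(y)}t+e,\qquad\rho'=\frac{\phi(\rho)}t+\tilde e,\qquad|\tilde e|\leq|e|\leq C|b-a| .
\]
Now $\rho(0)=0$, $\rho(1)>3$, and $\phi<0$ on $[2,3]$. Hence $\int_0^1|\tilde e|\geq1$, which is the first claim.

Multiply the equation for $\rho$ by $\phi(\rho)/(\phi(\rho)^2+\eta^2)^{1/2}$, integrate, and let $\eta\to0$. For $t\le1$ this gives $\int_0^t|\phi(\rho)|s^{-1}ds\leq\rho(t)+\int_0^t|\tilde e|$. Therefore $\int_0^t|\rho'|\leq C(1+\delta(t))$. The function $J(\rho)=1-(1+i)h(\rho)/\rho$ is Lipschitz, with $|J|^2\geq1/2$, and $y'=J(\rho)a+e$. Integrating by parts,
\[
z(t)=\frac{y(t)}{J(\rho(t))}+\int_0^t\frac{yJ'(\rho)\rho'}{J(\rho)^2}\,ds-\int_0^t\frac e{J(\rho)}\,ds .
\]
This proves the second claim for $t\leq1$. It extends to $t\le2$ because $|a|\leq C$ on $[1,2]$.

\textit{The effect of the boundary:} The affine function
\[
\bar u(t,x)=-a(t)\cdot x+\int_t^2\big(Rf-\tfrac12|a|^2\big)ds
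\]
solves the HJ equation, and $0\leq u\leq2R\int_t^2f$ by comparison. Thus $v=u-\bar u$ satisfies $|v|\leq CR/t$ and $v(2,\cdot)=0$. We also have $\alpha=a-D_xv$ and
\begin{equation}\label{Eq: v}
\cL v=\tfrac12|D_xv|^2,\qquad-v_t-\nu\Delta v-a\cdot D_xv\leq0 .
\end{equation}
Let $W$ be a Brownian motion, and let $X$ solve $dX=\alpha\,dt+\sqrt{2\nu}\,dW$ with $X_0\sim m_0$, up to its exit time $\tau$ from $\Omega$. Then $m(t)$ is the law of $X_t$ on $\{t<\tau\}$. Let $\bar\tau$ be the exit time of $\bar X=X_0+z+\sqrt{2\nu}\,W$. Let $t_2$ be the first time at which $|z|=R/2$, with $t_2=2$ if there is none. Put
\[
\mathcal E=\EE\int_0^{\tau\wedge t_2}|D_xv(t,X_t)|^2dt<\infty,\qquad\omega=\|v(t_2)\|_\infty .
\]

Let $\tau_0$ be the first time at which $\sqrt{2\nu}\,|W|=R/8$. By Brownian scaling, $\EE[\tau_0^{-1}]\leq C/R^2$. If $\tau\leq t_2$ and $\tau<\tau_0$, then $\int_0^\tau|D_xv|\,dt\geq R/4$, so $\int_0^\tau|D_xv|^2dt\geq R^2/(16\tau)$. Likewise, $\bar\tau\leq t_2$ implies $\bar\tau\geq\tau_0$. Hence
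\begin{equation}\label{Eq: tau}
\EE[\tau^{-1};\tau\leq t_2]\leq C(1+\mathcal E)/R^2,\qquad\EE[\bar\tau^{-1};\bar\tau\leq t_2]\leq C/R^2 .
\end{equation}
It\^o's formula for $W^{1,2}_r$ functions \cite[Section 2.10]{Krylov} and \eqref{Eq: v} give
\[
\tfrac12\mathcal E+\EE\,v(\tau\wedge t_2,X_{\tau\wedge t_2})=\EE\,v(0,X_0)\leq\EE\,v(\bar\tau\wedge t_2,\bar X_{\bar\tau\wedge t_2}).
\]
With \eqref{Eq: tau} and $|v|\le CR/t$, we get $\frac12\mathcal E\leq2\omega+C(1+\mathcal E)/R$. So for $R$ large,
\begin{equation}\label{Eq: calE}
\mathcal E\leq C(\omega+1/R).
\end{equation}
Finally, $b(t)-a(t)=-\EE[D_xv(t,X_t);t<\tau]-a(t)\mathbb P(\tau\leq t)$. Since $\mathbb P(\tau\leq t)\leq t\,\EE[\tau^{-1};\tau\leq t_2]$ for $t\le t_2$, we obtain
\begin{equation}\label{Eq: delta}
\delta(t)\leq(t\mathcal E)^{1/2}+Ct(1+\mathcal E)/R^2,\qquad t\leq t_2 .
\end{equation}

\textit{Conclusion:} Suppose $t_2<2$, and let $t_1$ be the first time at which $|z|=R/4$. Since $|a|\leq C/t$, we have $t_1\leq t_2e^{-R/C}$. As $\omega\leq CR/t_2$, \eqref{Eq: calE} gives $t_1\mathcal E\leq C(Re^{-R/C}+1/R)$. For $R$ large, \eqref{Eq: delta} then gives $\delta(t_1)\leq1$, and \eqref{Eq: ODE} gives $R/4\leq C$. So for $R$ large we must have $t_2=2$, and hence $\omega=0$. But then \eqref{Eq: calE} and \eqref{Eq: delta} give $\delta(1)\leq CR^{-1/2}$, which contradicts \eqref{Eq: ODE}.
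\end{proof}

By the proof of Theorem \ref{Thm: Alternative}, this game has a singular solution that is a limit of strong solutions. Hence the powers of $t$ in Theorems \ref{Thm: Energy} and \ref{Thm: Gradient} cannot be improved. By Theorem \ref{Thm: Existence}(a), the same game has a strong solution if the domain starts empty and the players enter at the rate $j=\varepsilon^{-1}m_0\chi_{[0,\varepsilon]}$, for any $\varepsilon\in(0,2]$.

\subsection{Neumann Boundary Conditions}

\begin{proposition}\label{Prop: Neumann}
For every $\nu>0$ there are a disc $\Omega$ and data $H,g$ satisfying A\ref{A: reg}-\ref{A: below} with the following property. If the Dirichlet conditions in \eqref{Eq: MFGC} are replaced by the Neumann condition for $u$ and the no-flux condition for $m$, then there are solutions with uniformly bounded initial densities, of mass at most $1$, for which $\Lambda(1)$ and $E(1)$ are arbitrarily large.
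\end{proposition}

\begin{proof}
Let $\Omega=B_{2R}$. Choose $\xi\in C_c^\infty(\Omega;\R^2)$ with $\xi(x)=x$ on $B_R$, and $\zeta\in C_c^\infty(B_R;[0,1])$ with $\zeta=1$ on $B_{R/2}$. Define
\begin{gather*}
A(\mu)=-\frac{\int\zeta(x)\alpha\,d\mu}{\max\{\int\zeta(x)\,d\mu,\,1/2\}},\qquad g(x,m)=\frac{\xi_1(x)}{2-\int m},\qquad H=\tfrac12|p|^2-V,\\
V=\tfrac12|D_x(A\cdot\xi)|^2-\nu\Delta(A\cdot\xi)+\big((2t-2-i)|A|A\big)\cdot\xi+K(1+|A|^2).
\end{gather*}
We take $K$ so large that $V\geq0$. Since $|A|\leq2\Lambda$, the assumptions hold.

For $0<\varepsilon\leq1/3$, let $m_0$ be $1-\varepsilon$ times a fixed smooth probability density on $B_1$. Let $a(t)=\rho(t)e^{i\vartheta(t)}$, where
\[
\rho(t)=\frac1{(t-1)^2+\varepsilon},\qquad\vartheta'=\rho,\qquad\vartheta(2)=0 .
\]
Then $-a'=(2t-2-i)|a|a$ and $|\int_0^ta|=|e^{i\vartheta(t)}-e^{i\vartheta(0)}|\leq2$. Put $u=a\cdot\xi+K\int_t^2(1+|a|^2)$. Let $m$ solve the FP equation with drift $-D_xu$ and no flux, and let $\mu=(I,-D_xu)\#m$.

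The drift equals $-a$ on $B_R$. So for $R$ large, independently of $\varepsilon$, a player stays in $B_{R/2}$ up to time $2$ with probability at least $3/4$. Hence $\int\zeta m(t)\geq1/2$, and so $A(\mu(t))=a(t)$ for all $t$. The HJ equation now holds by the definition of $V$. The terminal condition holds because $\int m(2)=1-\varepsilon$ and $a(2)=1/(1+\varepsilon)$. Finally $\Lambda(t)^2\geq\rho(t)^2/2$, so $\Lambda(1)$ and $E(1)$ tend to infinity as $\varepsilon\to0$.
\end{proof}

\end{document}
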